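\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ep}{\mathbb{E}_{+}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bo}{\boldsymbol{\omega}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{\bf Weighting versus Matched Subsampling in Causal Meta-Analysis: Sharp Bounds on the Effective Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

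\begin{abstract}
The FLEXOR method of Guha and Li integrates $J$ studies with $K$ groups by weighting them to the covariate-balanced pseudo-population with the largest effective sample size (ESS). We ask how much of this ESS can be retained by a matched design, meaning an exactly balanced subsample, drawn without replacement, whose weights are constant within study-group cells. We work at the population level, with fixed group prevalences and with both methods free to choose the study masses. The worst-case ratio of the two optimal ESSs is exactly $KC_J$, where $C_J/J$ is the expected harmonic mean of $J$ independent standard exponential variables. In particular, $C_2=4/3$ and $C_J\sim J/\log J$. For trials randomized in the target group proportions, the worst-case ratio is $C_J$, and it is attained precisely when the study propensities are uniformly distributed on the simplex. Under a multinomial logistic model with $p$ covariates, the ratio is at most $8^{K(p+1)}$ however many studies are integrated, and exponential dependence on $p$ is unavoidable. For the randomized trials above, we also find the exact worst-case ratio between optimized ESSs of any two R\'enyi orders greater than one.
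\end{abstract}

\textbf{KEYWORDS}: FLEXOR; Matching weights; Pseudo-population; Relative efficiency; Yao--Yao partition.

\section{Introduction}\label{S:intro}

An investigator who combines cohorts from several medical centers can balance their covariates by reweighting the patients or by selecting a comparable subset of them. \citet{GL} took the first route in a comparison of two breast cancer subtypes across seven centers of The Cancer Genome Atlas (TCGA). Their FLEXOR weights, which maximize the effective sample size (ESS) over a family of balanced pseudo-populations, gave an ESS of 183.9 from 450 patients. A balanced subset would have been easier to describe, because its members are identifiable patients who can be analyzed cell by cell with ordinary methods. What does an ESS of 183.9 guarantee about the best such subset?

More generally, the relative efficiency of weighting and matching is a basic consideration in the design of observational studies. For case-control studies, \citet{Ury} showed that one control per case retains half of the efficiency available from unlimited controls. Cardinality matching \citep{ZPR} seeks the largest balanced subsample, and \citet{CZ} compared the ESSs of a related method and of weighting by simulation. The matching weights of \citet{LG}, extended to three groups by \citet{Yoshida}, mimic matching without replacement and tilt the covariate distribution by the smallest propensity score. Overlap and generalized overlap weights \citep{LMZ,LL} tilt it by the harmonic mean of the scores, and FLEXOR uses a weighted harmonic mean. Matching can be as efficient as weighting when participants may be reused or given stratum-specific weights \citep{LMZ,WZ}, but the result is then no longer a simple subsample.

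This literature leaves three issues unresolved for meta-analysis. \textit{First}, FLEXOR chooses how much each study contributes, so a fair comparison must give the same freedom to matching. The two methods may then prefer very different collections of studies. \textit{Second}, the only general guarantee that we know of comes from matching within the best single study. It bounds the ratio of ESSs by $JK$ for $J$ studies and $K$ groups, and does not say whether integration improves the guarantee. \textit{Lastly}, it is unclear whether the advantage of weighting can keep growing as studies accumulate while the covariates stay the same.

We address these issues at the population level, for fixed group prevalences and unrestricted study masses. We show that the FLEXOR tilting function is a mixture of matching-type tilting functions with random study ratios. This representation, together with a population in which all ratios are equally good, identifies the exact worst-case ratio as $KC_J$, where $C_J\sim J/\log J$. It also gives a procedure for converting FLEXOR study masses into a matched design. A different, geometric argument shows that under a multinomial logistic model the ratio is bounded in terms of the numbers of covariates and groups alone.

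Several of our tools come from other fields. Rounding by independent exponential variables is used in approximation algorithms \citep{BNS}. Our characterization of equality uses the exponent measures of extreme value theory \citep{dHR}. The geometric argument adapts the use of the partition theorem of \citet{YY} by \citet{APPRS}, and the extension to other orders uses the representation of $\ell_p$ norms by stable variables \citep{BDK}.

Section~\ref{S:designs} defines the competing designs and gives the mixture representation. Section~\ref{S:bounds} states the comparison theorems, Section~\ref{S:illustration} evaluates the bound for the TCGA studies, and Section~\ref{S:conclusion} discusses limitations. All proofs are in the Supplementary Materials that follow the main text.

\section{Weighting and Matching of Multiple Studies}\label{S:designs}

\subsection{Notation and assumptions}

A participant has study $S\in\{1,\ldots,J\}$, group $Z\in\{1,\ldots,K\}$, and covariates $\bX\in\mathbb{R}^p$. The $N$ participants are a random sample from an \textit{observed population}, whose probabilities and expectations are written $P_+$ and $\Ep$. The multiple propensity score (MPS) is $\delta_{sz}(\bx)=P_+[S=s,Z=z\mid\bX=\bx]$, and the study propensities are $\delta_s=\sum_z\delta_{sz}$. Let $\cS_J$ be the closed unit simplex in $\mathbb{R}^J$.

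A \textit{pseudo-population} is specified by study masses $\bg\in\cS_J$, group prevalences $\bt\in\cS_K$, and a tilting function $\eta\ge0$, normalized so that $\Ep[\eta(\bX)]=1$. Under it, $S$, $Z$, and $\bX$ are independent, and $\bX$ has density $\eta$ relative to its observed distribution. The balancing weight is $\rho=\gamma_s\theta_z\eta(\bx)/\delta_{sz}(\bx)$. We report every ESS per participant, so that the ESS of this pseudo-population is $1/\Ep[\rho^2]$.

Throughout, we assume (A)~\textbf{Positivity}: $\delta_{sz}(\bx)>0$ for all $(s,z,\bx)$; (B)~\textbf{Fixed prevalences}: $\bt$ is given, with $\theta_{\min}=\min_z\theta_z>0$; and (C)~\textbf{Unrestricted study masses}: $\bg$ may be any point of $\cS_J$. The WMAP software \citep{WMAP} implements FLEXOR under (B) and (C), apart from default bounds of $0.001$ and $0.999$ on each $\gamma_s$. Outcomes play no role in our results. We use the conventions $c/0=\infty$ for $c>0$ and $1/\infty=0$, and often omit the argument $\bX$.

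\paragraph{The FLEXOR effective sample size} Define
\begin{equation}\label{E:F}
e_s(\bx)=\Bigl(\sum_{z=1}^K\frac{\theta_z^2}{\delta_{sz}(\bx)}\Bigr)^{-1},\qquad
\breve\eta_{\bg}(\bx)=\Bigl(\sum_{s=1}^J\frac{\gamma_s^2}{e_s(\bx)}\Bigr)^{-1},\qquad
F(\bg)=\Ep[\breve\eta_{\bg}].
\end{equation}
\citet{GL} showed that, for fixed $\bg$, the ESS is maximized by $\eta\propto\breve\eta_{\bg}$ and the maximum is $F(\bg)$. This follows from the Cauchy--Schwarz inequality, because $\Ep[\rho^2]=\Ep[\eta^2/\breve\eta_{\bg}]$, and it remains true when some $\gamma_s$ vanish. Since $\breve\eta_{\bg}\le\sum_se_s\le1$, the function $F$ is continuous. The ESS of FLEXOR is
\[
\cQ=\max_{\bg\in\cS_J}F(\bg).
\]

\subsection{A family of matched designs}

Suppose each participant is independently retained or discarded, with a probability depending on $(S,Z,\bX)$. We call the rule a \textit{matched design} if $\bX$ is independent of $(S,Z)$ among those retained. Equivalently, the retention probabilities have the form
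\begin{equation}\label{E:design}
m_{sz}\,\eta(\bx)/\delta_{sz}(\bx)\le1,
\end{equation}
where $\eta$ is a tilting function and $Nm_{sz}$ is the expected number retained in cell $(s,z)$. This is the population counterpart of exact matching without replacement across the cells. The matching ratios are arbitrary, and entire studies may be dropped.

\paragraph{Effective sample size of a matched design} To represent the pseudo-population $(\bg,\bt,\eta)$, give every retained member of cell $(s,z)$ the same weight, $\gamma_s\theta_z/m_{sz}$. The ESS is then $(\sum_{s,z}\gamma_s^2\theta_z^2/m_{sz})^{-1}$, where studies with $\gamma_s=0$ are omitted. Its maximum over $\bg$ is
\[
H(\mathbf m)=\sum_{s=1}^J\Bigl(\sum_{z=1}^K\theta_z^2/m_{sz}\Bigr)^{-1},
\]
as in an inverse-variance meta-analysis of the retained samples. Let $\cM$ be the supremum of $H(\mathbf m)$ over matched designs. If $m_{sz}\propto\gamma_s\theta_z$, no weights are needed: the retained participants are a random sample from the pseudo-population, and $H(\mathbf m)$ is the expected fraction retained. Let $\cU$ be the supremum over these \textit{unweighted designs}.

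For a nonzero array $\mathbf w\ge0$, the \textit{matched design with ratios $\mathbf w$} takes $\eta\propto\min_{s,z}\delta_{sz}/w_{sz}$ and $\mathbf m=\mathbf w\,\Ep[\min_{s,z}\delta_{sz}/w_{sz}]$. No design with the same ratios is larger, because (\ref{E:design}) implies $\Ep[\min_{s,z}\delta_{sz}/m_{sz}]\ge1$. Therefore
\begin{equation}\label{E:MU}
\cM=\sup_{\mathbf w}H(\mathbf w)\,\Ep\Bigl[\min_{s,z}\frac{\delta_{sz}}{w_{sz}}\Bigr],\qquad
\cU=\max_{\bg\in\cS_J}\Ep\Bigl[\min_{s,z}\frac{\delta_{sz}}{\gamma_s\theta_z}\Bigr].
\end{equation}
Condition (\ref{E:design}) also gives $\Ep[\eta^2/\delta_{sz}]\le1/m_{sz}$, so $\cU\le\cM\le\cQ$. In the other direction, matching within study $s$ alone, with ratios $\theta_z^2$, yields an ESS of at least $\Ep[e_s]/K$. As $\cQ\le\sum_s\Ep[e_s]$, we obtain the elementary bound $\cQ\le JK\cM$.

\paragraph{A two-step procedure for converting weights into a matched design} Given study masses $\bg$, proceed as follows.
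\begin{itemize}
\item \textbf{Step I}\quad Draw independent standard exponential variables $\xi_1,\ldots,\xi_J$. Set $T=\sum_s\gamma_s^2/\xi_s$ and $\omega_s=\gamma_s^2/(\xi_sT)$, so that $\bo\in\cS_J$.
\item \textbf{Step II}\quad Form the matched design with ratios $w_{sz}=\omega_s\theta_z^2$ and evaluate its ESS.
\end{itemize}
The steps may be repeated and the best design kept. Writing $\E$ for expectations over auxiliary variables such as $\bxi$, define
\begin{equation}\label{E:CJ}
C_J=J^2\,\E\Bigl[\Bigl(\frac1{\xi_1}+\cdots+\frac1{\xi_J}\Bigr)^{-1}\Bigr].
\end{equation}

\begin{theorem}\label{T:mixture}
For every $\bg\in\cS_J$ and every $\bx$, the variables of Step~I satisfy
\[
\breve\eta_{\bg}(\bx)=\E\Bigl[\frac1T\,\min_s\frac{e_s(\bx)}{\omega_s}\Bigr].
\]
The total mass of this mixture satisfies $\E[1/T]\le C_J$, with equality if and only if $\gamma_s=1/J$ for all $s$.
\end{theorem}

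\section{Comparisons of Effective Sample Sizes}\label{S:bounds}

The mass of the mixture in Theorem~\ref{T:mixture} determines exactly how much can be lost by matching across studies.

\begin{theorem}\label{T:main}
Assume (A)--(C).
\begin{enumerate}[label=(\arabic*),ref=\arabic*]
\item\label{P:obs} \textbf{Observational studies}: Every observed population satisfies
\[
\cQ\le KC_J\,\cM\qquad\text{and}\qquad\cQ\le\frac{C_J}{\theta_{\min}}\,\cU .
\]
For every $J$, $K$, and $\bt$, neither constant can be reduced. This remains so among populations whose MPS is bounded away from zero, by a bound depending on the population, and follows a multinomial logistic model with intercepts and $J+K-2$ covariates.

\item\label{P:rct} \textbf{Randomized trials}: If $\delta_{sz}(\bx)=\delta_s(\bx)\pi_{sz}$ for allocation probabilities $\pi_{sz}$ that do not depend on $\bx$, then $\cQ\le C_J\cM$. If, in addition, $\pi_{sz}=\theta_z$ for all $(s,z)$, then $\cM=\cU$, and $\cQ=C_J\cM$ if and only if $(\delta_1(\bX),\ldots,\delta_J(\bX))$ is uniformly distributed on $\cS_J$.

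\item\label{P:const} \textbf{The constant}: $C_1=1$, $C_2=4/3$, and $C_J\sim J/\log J$ as $J\to\infty$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{C:rounding}
Assume (A)--(C), let $\bg$ maximize $F$, and let $0<\epsilon<1$. With probability at least $\epsilon^2/\{J(J+1)\}$, one run of Steps~I and~II produces a matched design whose ESS is at least $(1-\epsilon)\cQ/(KC_J)$.
\end{corollary}

\paragraph{Remark} (i)~The worst-case loss is the product of a factor $K$ for balancing the groups and a factor $C_J$ for balancing the studies. For $J=1$ and $K=2$, it is the counterpart of the factor 2 of \citet{Ury}. (ii)~For two trials randomized in the proportions $\bt$, an unweighted subsample always achieves at least 75\% of the FLEXOR ESS, however much their covariate distributions differ. (iii)~When $K=2$, $\bt=(1/2,1/2)$, and the outcomes have constant conditional variance $\sigma^2$, outcome noise contributes $4\sigma^2/(N\times\text{ESS})$ to the asymptotic variance of the weighted mean difference. The theorem compares the smallest such contributions, each method using its own pseudo-population.

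\paragraph{Many studies and few covariates} The populations that establish sharpness use more covariates as $J$ grows. The next theorem shows that, under the model recommended by \citet{GL}, a fixed number of covariates cannot produce unbounded ratios. The model is
\begin{equation}\label{E:logit}
\delta_{sz}(\bx)=\frac{\exp(\alpha_{sz}+\boldsymbol\beta_{sz}'\bx)}{\sum_{s^*,z^*}\exp(\alpha_{s^*z^*}+\boldsymbol\beta_{s^*z^*}'\bx)},\qquad\bx\in\mathbb{R}^p.
\end{equation}

\begin{theorem}\label{T:dim}
Assume (A)--(C), and fix $K$ and $\bt$. Let $R(J,p)$ be the supremum of $\cQ/\cM$ over all covariate distributions on $\mathbb{R}^p$ and all coefficients in (\ref{E:logit}). Then
\[
(4/3)^{\min\{p,\lfloor\log_2J\rfloor\}}\ \le\ R(J,p)\ \le\ \min\bigl\{KC_J,\ 8^{K(p+1)}\bigr\}.
\]
\end{theorem}

Thus, for $J\ge2$ and $p\ge1$, $\log R(J,p)$ has the order of $\min\{p,\log J\}$, with constants depending only on $K$. The upper bound needs no restriction on the size of the coefficients or on the tails of the covariates.

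\paragraph{Other orders of effective sample size} The ESS can also be defined through moments of the weights other than the second \citep{MEL}. For $1<r<\infty$, let $\cQ_r$ be the supremum of $(\Ep[\rho^r])^{-1/(r-1)}$ over $(\bg,\eta)$, and let $\cQ_\infty$ be the supremum of $1/\operatorname{ess\,sup}\rho$. Then $\cQ_2=\cQ$ and $\cQ_\infty=\cU$. For a positive vector $\mathbf d\in\mathbb{R}^J$, write
\[
h_r(\bg,\mathbf d)=\Bigl(\sum_s\gamma_s^rd_s^{1-r}\Bigr)^{-1/(r-1)},\qquad h_\infty(\bg,\mathbf d)=\min_sd_s/\gamma_s .
\]
For $0<\kappa<1$, a \textit{positive $\kappa$-stable} variable is one with Laplace transform $\exp(-\lambda^\kappa)$.

\begin{theorem}\label{T:orders}
Assume (A)--(C) and $\delta_{sz}(\bx)=\delta_s(\bx)\theta_z$; the last condition is automatic if $K=1$. Let $1<r<t\le\infty$. Let $D_1,\ldots,D_J$ be independent, with $D_s^{1-t}$ positive $(1/t)$-stable if $t<\infty$, and $D_s$ standard exponential if $t=\infty$.
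\begin{enumerate}[label=(\arabic*),ref=\arabic*]
\item\label{P:orders} \textbf{Exact constant}: We have $\cQ_r\le C_J(r,t)\,\cQ_t$, where
\[
C_J(r,t)=\max_{\bg\in\cS_J}\E[h_r(\bg,\mathbf D)]\big/\E[D_1].
\]
For each $J$ and $t$, one observed population attains equality for all $r\in(1,t)$.

\item\label{P:growth} \textbf{Growth}: If $t=\infty$, the maximum occurs at equal study masses, and as $J\to\infty$,
\begin{equation}\label{E:growth}
C_J(r,\infty)\sim
\begin{cases}
\Gamma(2-r)^{-1/(r-1)}\,J, & 1<r<2,\\[2pt]
J/\log J, & r=2,\\[2pt]
\dfrac{r-1}{\pi}\sin\Bigl(\dfrac{\pi}{r-1}\Bigr)\,J^{1/(r-1)}, & r>2.
\end{cases}
\end{equation}
\end{enumerate}
\end{theorem}

The order used by FLEXOR is therefore the first at which the worst-case loss from subsampling is sublinear in $J$. Theorem~\ref{T:orders} also has an information-theoretic reading. Under its assumptions, $-\log\cQ_r$ is the smallest R\'enyi divergence of order $r$ of a product distribution from the observed distribution of $(S,\bX)$. \citet{SGB} call this quantity the doubly minimized R\'enyi lautum information; it reverses the arguments of a dependence measure of \citet{LP}. For finite alphabets, they show that it is nondecreasing in the order and that its value at order one is at most $\log J$. Our result identifies $\log C_J(r,t)$ as its largest possible increase between orders $r$ and $t$ when $S$ takes $J$ values and $\bX$ is unrestricted.

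\section{Illustration}\label{S:illustration}

With $\mathsf K_1$ denoting the modified Bessel function of the second kind, $\E[e^{-v/\xi_1}]=2\sqrt v\,\mathsf K_1(2\sqrt v)$. Hence
\[
C_J=\frac{J^2}{2}\int_0^\infty x\,\{x\,\mathsf K_1(x)\}^J\,dx,
\]
and quadrature gives $C_3\approx1.6$ and $C_7\approx2.6$. No theorem depends on these approximations.

The TCGA analysis has $J=7$ and $K=2$, so Theorem~\ref{T:main} replaces the elementary factor 14 by about 5.2. If the reported ESS of 183.9 is treated as the population value $N\cQ$, some matched design has an ESS of at least about 35 patients, whereas the elementary bound guarantees 13. These are worst-case figures, and the best matched design for these particular data may be considerably larger.

\section{Conclusion}\label{S:conclusion}

For fixed group prevalences and unrestricted study masses, we have determined the largest factor by which FLEXOR weighting can exceed the ESS of a balanced subsample. The factor is modest for a few studies and grows as $KJ/\log J$. Under a multinomial logistic model, it stays bounded when the numbers of covariates and groups are fixed.

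The results concern population ESSs and do not account for estimation of the MPS. The optimal weighted and matched designs generally represent different pseudo-populations, and so have different estimands when effects are heterogeneous. Our constructions change the study masses, and the bounds need not survive constraints on $\bg$. Matching separately within each study, without balancing the studies against one another, lies outside the family considered here. Finally, Theorem~\ref{T:dim} determines only the order of $\log R(J,p)$. The exact exponential rate in $p$ remains open.

\section*{Supplementary Materials}

\subsection*{S1. The constants, and proof of Theorem~\ref{T:mixture}}

\begin{lemma}\label{L:const}
For $1<r<\infty$, the function $c_r(\bg)=\E[h_r(\bg,\bxi)]$ has the unique maximizer $(1/J,\ldots,1/J)$ on $\cS_J$. Its maximum is asymptotic to the right side of (\ref{E:growth}).
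\end{lemma}

\begin{proof}
Put $a=r-1$ and $\psi(v)=\E[\exp(-v\xi_1^{-a})]$, so that $1-\psi(v)=\int_0^\infty(1-e^{-vy^{-a}})e^{-y}\,dy$. As $v\downarrow0$,
\begin{equation}\label{E:psi}
1-\psi(v)\sim
\begin{cases}
\Gamma(1-a)\,v, & a<1,\\
v\log(1/v), & a=1,\\
\Gamma(1-1/a)\,v^{1/a}, & a>1.
\end{cases}
\end{equation}
The first case holds because $\E[\xi_1^{-a}]=\Gamma(1-a)$. In the second, the range $y<v$ contributes $O(v)$, and the range $y>v$ contributes $v\int_v^\infty y^{-1}e^{-y}\,dy+O(v)$. In the third, rescale $y$ by $v^{1/a}$ and use $\int_0^\infty(1-e^{-y^{-a}})\,dy=\Gamma(1-1/a)$.

The value $c_r(\bg)$ is finite, since $h_r(\bg,\bxi)\le\gamma_s^{-r/a}\xi_s$ whenever $\gamma_s>0$. Let $\phi(u)=\psi(u^r)$. The identity $A^{-1/a}=\Gamma(1/a)^{-1}\int_0^\infty v^{1/a-1}e^{-vA}\,dv$ gives
\begin{equation}\label{E:laplace}
c_r(\bg)=\frac1{\Gamma(1/a)}\int_0^\infty v^{1/a-1}\prod_{s=1}^J\phi(v^{1/r}\gamma_s)\,dv .
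\end{equation}
Now $\phi(u)=\int_0^\infty\exp(-y-u^r/y^{r-1})\,dy$, and $u^r/y^{r-1}$ is jointly convex for $u\ge0$ and $y>0$. Marginals of log-concave functions are log-concave \citep{Prekopa}, so $\log\phi$ is concave on $[0,\infty)$. It is continuous there and real analytic on $(0,\infty)$. If it were affine on an interval, then $\phi(u)=e^{-cu}$ for all $u$, with $c>0$. This contradicts $1-\phi(u)=o(u)$, which follows from (\ref{E:psi}). Thus $\log\phi$ is strictly concave. By Jensen's inequality, the product in (\ref{E:laplace}) is uniquely maximized at equal masses for every $v>0$.

The maximum equals
\[
\frac{J^{1+1/a}}{\Gamma(1/a)}\int_0^\infty v^{1/a-1}\psi(v)^J\,dv .
\]
For $J=1$, this is $\E[\xi_1]=1$. Consequently, for any $v_0>0$, the integral over $v>v_0$ is at most $\psi(v_0)^{J-1}\Gamma(1/a)$, which is exponentially small in $J$. Given $\epsilon\in(0,1)$, choose $v_0<1/e$ so that, on $(0,v_0)$, $-\log\psi$ lies between $1-\epsilon$ and $1+\epsilon$ times the right side of (\ref{E:psi}). For $c>0$ and $J\to\infty$,
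\begin{gather*}
\int_0^{v_0}v^{1/a-1}e^{-cJv}\,dv\sim\frac{\Gamma(1/a)}{(cJ)^{1/a}},\qquad
\int_0^{v_0}v^{1/a-1}e^{-cJv^{1/a}}\,dv\sim\frac{a}{cJ},\\
\int_0^{v_0}e^{-cJv\log(1/v)}\,dv\sim\frac1{cJ\log J}.
\end{gather*}
To verify the last relation, note that the integrand is at most $e^{-c\sqrt J}$ on $[J^{-1/2},v_0]$. On the remaining range, substitute $v=y/(J\log J)$; the integrand tends to $e^{-cy}$ and is dominated by $e^{-cy/2}$. Letting $\epsilon\downarrow0$, and using $\Gamma(1/a)\Gamma(1-1/a)=\pi/\sin(\pi/a)$ when $a>1$, gives (\ref{E:growth}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:mixture}]
We have $T^{-1}\min_se_s/\omega_s=\min_s\xi_se_s/\gamma_s^2$. This is a minimum of independent exponential variables, so it is exponential with rate $\sum_s\gamma_s^2/e_s$ and has mean $\breve\eta_{\bg}$. Also, $\E[1/T]=c_2(\bg)$, which equals $C_J$ at equal masses. Lemma~\ref{L:const} completes the proof.
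\end{proof}

\subsection*{S2. Proofs of Theorem~\ref{T:main} and Corollary~\ref{C:rounding}}

\paragraph{Upper bounds} Define $G(\bo)=\Ep[\min_se_s/\omega_s]$ for $\bo\in\cS_J$. Since $\sum_s\omega_s^2/e_s\le\max_s\omega_s/e_s$, the integrand is at most $\breve\eta_{\bo}\le1$. Hence $G$ is continuous and $G\le\cQ$. Let $\cG=\max G>0$. By Theorem~\ref{T:mixture} and Tonelli's theorem, a maximizer $\bg$ of $F$ satisfies
\begin{equation}\label{E:key}
\cQ=\E[G(\bo)/T]\le c_2(\bg)\,\cG\le C_J\,\cG .
\end{equation}
By (\ref{E:F}), $e_s\le\delta_{sz}/\theta_z^2$ for every $z$. The array $w_{sz}=\omega_s\theta_z^2$ has $H(\mathbf w)=1/K$, so
\begin{equation}\label{E:stepII}
H(\mathbf w)\,\Ep\Bigl[\min_{s,z}\frac{\delta_{sz}}{w_{sz}}\Bigr]\ge\frac{G(\bo)}{K}.
\end{equation}
Thus $\cG\le K\cM$. Similarly, $e_s\le\theta_{\min}^{-1}\delta_{sz}/\theta_z$ gives $\cG\le\cU/\theta_{\min}$. With (\ref{E:key}), these prove the inequalities of Part~\ref{P:obs}.

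In Part~\ref{P:rct}, $e_s=k_s\delta_s$ with $k_s=(\sum_z\theta_z^2/\pi_{sz})^{-1}$. The array $w_{sz}=\omega_s\pi_{sz}/k_s$ has $H(\mathbf w)=1$ and $\delta_{sz}/w_{sz}=e_s/\omega_s$. Hence $\cM\ge\cG$, and $\cQ\le C_J\cM$. Conversely, in any array $\mathbf w$, replacing $w_{sz}$ by $\pi_{sz}\max_{z'}(w_{sz'}/\pi_{sz'})$ leaves the minimum in (\ref{E:MU}) unchanged and does not decrease $H$. The new array is a multiple of one of the preceding form, so $\cM=\cG$. If $\pi_{sz}=\theta_z$, then $e_s=\delta_s$, and (\ref{E:MU}) shows that $\cU=\cG$ as well.

\paragraph{Constructing observed populations} Let $\mathbf d$ be a positive random array whose sum $|\mathbf d|$ has finite mean. Reweight the underlying distribution by $|\mathbf d|/\E|\mathbf d|$, take $\bd=\mathbf d/|\mathbf d|$ as the MPS, and take as covariates any variables that determine $\bd$. For every nonnegative function $h$ that is homogeneous of degree one,
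\begin{equation}\label{E:hom}
\Ep[h(\bd)]=\E[h(\mathbf d)]\big/\E|\mathbf d| .
\end{equation}
Each of $\cQ$, $\cM$, $\cU$, and $\cG$ is a supremum of such expectations. When computing their ratios, we may therefore replace $(\Ep,\bd)$ by $(\E,\mathbf d)$. We do so in all the examples below.

\paragraph{Sharpness in Part~\ref{P:obs}} Let $Z^*$ be a random group, independent of $\bxi$. For $0<\epsilon<1$, put
\[
d_{sz}=\xi_s\theta_z^2\ \text{ if } z=Z^*,\qquad d_{sz}=\xi_s\theta_z^2/\epsilon\ \text{ otherwise.}
\]
Model (\ref{E:logit}) holds with covariates $\log(\xi_s/\xi_1)$, $s\ge2$, and the indicators of $Z^*=z$, $z\ge2$. Here $e_s=\xi_s/\{1+(K-1)\epsilon\}$, so $\cQ=C_J/\{1+(K-1)\epsilon\}$.

First let $Z^*$ be uniform on the groups. Take any array $\mathbf w$ with $H(\mathbf w)>0$. Its column sums $w_{+z}=\sum_sw_{sz}$ are positive, and restricting the minimum to group $Z^*$ gives
\[
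\E\Bigl[\min_{s,z}\frac{d_{sz}}{w_{sz}}\Bigr]\le\frac1K\sum_z\theta_z^2\,\E\Bigl[\min_s\frac{\xi_s}{w_{sz}}\Bigr]=\frac BK,\qquad\text{where }B=\sum_z\frac{\theta_z^2}{w_{+z}}.
\]
Put $b_z=\theta_z/(Bw_{+z})$, so that $\sum_z\theta_zb_z=1$. The Cauchy--Schwarz inequality gives $(\sum_z\theta_z^2/w_{sz})^{-1}\le\sum_zb_z^2w_{sz}$, and summing over $s$ yields $H(\mathbf w)\le1/B$. Hence $\cM\le1/K$.

Next let $Z^*$ be a fixed group of prevalence $\theta_{\min}$. Then $\cU\le\max_{\bg}\E[\min_s\theta_{\min}\xi_s/\gamma_s]=\theta_{\min}$. Letting $\epsilon\downarrow0$ in the two examples shows that both constants are sharp.

To bound the MPS away from zero, restrict the underlying distribution to the event that $\epsilon\le\xi_s\le1/\epsilon$ for all $s$. Up to a common normalizing factor, this inserts the indicator of that event in every expectation. The upper bounds on $\cM$ and $\cU$ persist, and $F(1/J,\ldots,1/J)$ still tends to $C_J$ by monotone convergence.

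\paragraph{Equality in Part~\ref{P:rct}} The case $J=1$ is trivial, so let $J\ge2$. Let $\nu$ be the distribution of the study propensity vector, and let $\nu_0$ be uniform on $\cS_J$. The vector $\bxi/|\bxi|$ has distribution $\nu_0$ and is independent of $|\bxi|$. If $\nu=\nu_0$, it follows that $G(\bo)=1/J$ for every $\bo$ and $F(\bg)=c_2(\bg)/J$. Hence $\cQ=C_J\cG=C_J\cM$.

Conversely, suppose equality holds throughout (\ref{E:key}). Lemma~\ref{L:const} forces equal masses $\gamma_s$, and $G(\bo)=\cG$ almost surely. The random vector $\bo$ then has full support in $\cS_J$, so $G$ is constant by continuity. Thus
\begin{equation}\label{E:flat}
\int\min_s(d_s/w_s)\,\nu(\mathrm d\mathbf d)=\cG/|\mathbf w|\qquad\text{for all }\mathbf w\in(0,\infty)^J .
\end{equation}
Define a measure on $(0,\infty)^J$ by $\Lambda_\nu(A)=\int\!\int_0^\infty\mathbf 1\{\mathbf d/u\in A\}\,du\,\nu(\mathrm d\mathbf d)$. The left side of (\ref{E:flat}) is the $\Lambda_\nu$-measure of the orthant $\prod_s(w_s,\infty)$. These orthants have finite measure, form a $\pi$-system generating the Borel sets, and include a sequence increasing to the whole space. Hence $\Lambda_\nu=J\cG\,\Lambda_{\nu_0}$. Since $\Lambda_\nu\{\mathbf y:|\mathbf y|>1,\ \mathbf y/|\mathbf y|\in A\}=\nu(A)$, we obtain $\nu=J\cG\,\nu_0$. Both $\nu$ and $\nu_0$ are probability measures, so they are equal.

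\paragraph{Part~\ref{P:const}} Clearly $C_1=1$. For $J=2$, the variable $V=\xi_1/(\xi_1+\xi_2)$ is uniform and independent of $\xi_1+\xi_2$, so $C_2=4\,\E[\xi_1+\xi_2]\,\E[V(1-V)]=4/3$. The asymptotic formula is Lemma~\ref{L:const} with $r=2$. \qed

\begin{proof}[Proof of Corollary~\ref{C:rounding}]
Let $A$ be the event that $G(\bo)\ge(1-\epsilon)\cQ/C_J$. By (\ref{E:stepII}), the procedure succeeds on $A$. Since $G\le\cQ$ and $\E[1/T]\le C_J$, the equality in (\ref{E:key}) gives
\[
\cQ\le(1-\epsilon)\cQ+\cQ\,\E[\mathbf 1_A/T].
\]
The Cauchy--Schwarz inequality gives $1/T\le|\bxi|$, and then $\epsilon^2\le P(A)\,\E[|\bxi|^2]=P(A)\,J(J+1)$.
\end{proof}

\subsection*{S3. Proof of Theorem~\ref{T:dim}}

We use the theorem of \citet{YY} in the following form \citep[Theorem~3 and Proposition~4 of the arXiv version]{Lehec}. If a finite Borel measure on $\mathbb{R}^k$ vanishes on hyperplanes, then $\mathbb{R}^k$ is the union of $2^k$ simplicial cones of equal measure, with disjoint interiors and a common apex, such that every closed half-space containing the apex contains one of the cones. We first remove the condition on hyperplanes.

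\begin{lemma}\label{L:YY}
Let $\mu$ be a finite Borel measure on $\mathbb{R}^k$, and let $\mathcal L$ be a finite set of nonconstant affine functions. Then $\mu$ is the sum of $2^k$ measures of equal mass such that, for each $\ell\in\mathcal L$, one of these measures is concentrated on $\{\ell\ge0\}$ or on $\{\ell\le0\}$.
\end{lemma}

\begin{proof}
Let $\mu^n$ be the convolution of $\mu$ with the $N(\mathbf 0,\mathbf I/n)$ distribution, and let $\mu^n_1,\ldots,\mu^n_{2^k}$ be its restrictions to the cones of a Yao--Yao partition. One of the two closed half-spaces of $\ell$ contains the apex, so the conclusion holds for $\mu^n$. Each sequence $(\mu_i^n)_n$ is tight, because $\mu_i^n\le\mu^n$ and $\mu^n$ converges weakly to $\mu$. Pass to a subsequence along which every $\mu_i^n$ converges weakly and the index and half-space chosen for each $\ell$ are constant. The limits have equal mass and sum to $\mu$. Concentration on a closed set is preserved under weak limits.
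\end{proof}

\paragraph{Upper bound} The bound $KC_J$ comes from Theorem~\ref{T:main}. For the other bound, let $(\bg,\eta)$ be a FLEXOR solution, so that $\eta>0$, and let $I=\{s:\gamma_s>0\}$. For $s\in I$, put $u_{sz}=\eta/\delta_{sz}$ and $v_{sz}=\Ep[\eta^2/\delta_{sz}]$. Each $v_{sz}$ is finite and is the mean of $u_{sz}(\bX)$ in the pseudo-population. With $q_s=(\sum_z\theta_z^2v_{sz})^{-1}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{E:sumq}
\cQ=\Bigl(\sum_{s\in I}\gamma_s^2/q_s\Bigr)^{-1}\le\sum_{s\in I}q_s .
\end{equation}

Under (\ref{E:logit}), $\log u_{sz}(\bx)=g(\bx)-\alpha_{sz}-\boldsymbol\beta_{sz}'\bx$ for a function $g$ common to all cells. Let $\mu$ be the pseudo-population distribution of $(\bX,g(\bX))$ on $\mathbb{R}^{p+1}$. Put $L=2^{K(p+1)}$ and
\[
\ell_{sz}(\bx,y)=y-\alpha_{sz}-\boldsymbol\beta_{sz}'\bx-\log(Lv_{sz}),\qquad s\in I .
\]
The inequality $\ell_{sz}(\bx,g(\bx))\ge0$ means that $u_{sz}(\bx)\ge Lv_{sz}$. Markov's inequality, which is strict because $u_{sz}>0$ and $L>1$, gives
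\begin{equation}\label{E:markov}
\mu\{\ell_{sz}\ge0\}<1/L .
\end{equation}

Apply Lemma~\ref{L:YY} to $\mu$ and the functions $\ell_{sz}$, then to each resulting piece, and so on for $K$ levels. This expresses $\mu$ as the sum of $L$ final pieces of mass $1/L$. For a study $s\in I$, choose a first-level piece lying on one side of $\ell_{s1}=0$. Within it, choose a second-level piece lying on one side of $\ell_{s2}=0$, and continue in this way. The final piece assigned to $s$ lies on one side of each of its $K$ hyperplanes. It has mass $1/L$ and is dominated by $\mu$, so (\ref{E:markov}) shows that it is concentrated on $\{\ell_{sz}\le0\}$ for every $z$.

By (\ref{E:sumq}), some final piece is assigned to a set of studies $I'$ with $\sum_{s\in I'}q_s\ge\cQ/L$. Let $b(\bx)\in[0,1]$ be its density relative to $\mu$, evaluated at $(\bx,g(\bx))$. Then $\Ep[b\eta]=1/L$, and $b\,u_{sz}\le Lv_{sz}$ almost surely for $s\in I'$ and all $z$. Define
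\[
\tilde\eta=Lb\eta,\qquad m_{sz}=\frac1{L^2v_{sz}}\ \text{ for }s\in I',\qquad m_{sz}=0\ \text{ otherwise.}
\]
The function $\tilde\eta$ has mean one, and $m_{sz}\tilde\eta/\delta_{sz}=b\,u_{sz}/(Lv_{sz})\le1$ for $s\in I'$. This is therefore a matched design, and
\[
H(\mathbf m)=L^{-2}\sum_{s\in I'}q_s\ge L^{-3}\cQ=8^{-K(p+1)}\cQ .
\]

\paragraph{Lower bound} Let $n=\min\{p,\lfloor\log_2J\rfloor\}$. The case $n=0$ follows from $\cM\le\cQ$. Otherwise, begin with $2^n$ studies indexed by $s\in\{1,2\}^n$. For independent standard exponential variables $\xi_{ji}$, put
\[
d_s=\prod_{j=1}^n\xi_{js_j},\qquad d_{sz}=d_s\theta_z .
\]
Model (\ref{E:logit}) holds with the $n$ covariates $\log(\xi_{j2}/\xi_{j1})$, and any remaining covariates receive zero coefficients. At equal study masses, $\breve\eta_{\bg}$ factorizes over $j$, so $\cQ\ge C_2^n=(4/3)^n$.

We show by induction on $n$ that $\E[\min_sd_s/\omega_s]\le1$ for every probability vector $\bo$. This is trivial for $n=0$. Write $s=(i,s')$, let $d_{s'}$ be the product over $j\ge2$, and put $B_i=\max_{s'}\omega_{is'}/d_{s'}$. Integrating over $\xi_{11}$ and $\xi_{12}$ gives
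\[
\E\Bigl[\min_s\frac{d_s}{\omega_s}\Bigr]=\E\Bigl[\frac1{B_1+B_2}\Bigr]\le\E\Bigl[\min_{s'}\frac{d_{s'}}{\omega_{1s'}+\omega_{2s'}}\Bigr]\le1 .
\]
Thus $\cM=\cG\le1$.

If $J>2^n$, split one study into parts with values $\lambda_id_s$, where $\lambda_i>0$ and $\sum_i\lambda_i=1$. Model (\ref{E:logit}) still holds. Splitting $\gamma_s$ in the same proportions preserves $F$. Moreover, $\min_i\lambda_id_s/\omega_i\le d_s/\sum_i\omega_i$, so $\cG$ does not increase. Hence $\cQ/\cM\ge(4/3)^n$. \qed

\subsection*{S4. Proof of Theorem~\ref{T:orders}}

Here $\rho=\gamma_s\eta/\delta_s$. Write $\bd=(\delta_1,\ldots,\delta_J)$ and $a=r-1$. Then $\Ep[\rho^r]=\Ep[\eta^rh_r(\bg,\bd)^{-a}]$. By H\"older's inequality, this is minimized over tilting functions by $\eta\propto h_r(\bg,\bd)$. Hence
\begin{equation}\label{E:Qr}
\cQ_r=\sup_{\bg\in\cS_J}\Ep[h_r(\bg,\bd)].
\end{equation}
The same formula holds at order $t$, including $t=\infty$ by (\ref{E:MU}). Jensen's inequality gives $h_r(\bg,\mathbf d)\le|\mathbf d|$, so the expectations considered here are continuous in $\bg$ and attain their suprema.

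We use two consequences of the Laplace transform of independent positive $\kappa$-stable variables $W_s$. For constants $b_s\ge0$, the sum $\sum_sb_sW_s$ is distributed as $(\sum_sb_s^\kappa)^{1/\kappa}W_1$. For every $b>0$, the moment $\E[W_1^{-b}]=\Gamma(b)^{-1}\int_0^\infty\lambda^{b-1}e^{-\lambda^\kappa}d\lambda$ is finite. Taking $\kappa=1/t$ shows that
\begin{equation}\label{E:flatt}
\E[h_t(\bo,\mathbf D)]=\E[D_1]<\infty\qquad\text{for every }\bo\in\cS_J .
\end{equation}
For $t=\infty$, (\ref{E:flatt}) holds because $\min_s\xi_s/\omega_s$ is standard exponential.

We next show that, for each $\bg$, there is a nonnegative measure $\Pi_{\bg}$ on $\cS_J$ such that
\begin{equation}\label{E:mixt}
h_r(\bg,\mathbf d)=\int h_t(\bo,\mathbf d)\,\Pi_{\bg}(\mathrm d\bo)\qquad\text{for all }\mathbf d\in(0,\infty)^J .
\end{equation}
Put $y_s=\gamma_s^{r/a}/d_s$, so that $h_r(\bg,\mathbf d)=(\sum_sy_s^a)^{-1/a}$. If $t<\infty$, take $\kappa=a/(t-1)<1$. Then
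\[
\E\Bigl[\Bigl(\sum_sy_s^{t-1}W_s\Bigr)^{-1/(t-1)}\Bigr]=\E\bigl[W_1^{-1/(t-1)}\bigr]\,h_r(\bg,\mathbf d).
\]
With $b_s=(\gamma_s^{r(t-1)/a}W_s)^{1/t}$, the variable inside the left expectation is $|\mathbf b|^{-t/(t-1)}h_t(\mathbf b/|\mathbf b|,\mathbf d)$. Since $\mathbf b$ does not depend on $\mathbf d$, this proves (\ref{E:mixt}). If $t=\infty$, use instead
\[
\E\bigl[\min_s\xi_s^{1/a}/y_s\bigr]=\Gamma(1+1/a)\,h_r(\bg,\mathbf d).
\]
Here the variable inside the expectation is $|\mathbf b|^{-1}h_\infty(\mathbf b/|\mathbf b|,\mathbf d)$, with $b_s=\gamma_s^{r/a}\xi_s^{-1/a}$.

Substituting $\mathbf d=\mathbf D$ in (\ref{E:mixt}) and applying (\ref{E:flatt}) shows that $\Pi_{\bg}$ has total mass $\E[h_r(\bg,\mathbf D)]/\E[D_1]\le C_J(r,t)$. Substituting $\mathbf d=\bd(\bX)$ and applying (\ref{E:Qr}) then gives $\cQ_r\le C_J(r,t)\cQ_t$.

Finally, consider the population constructed from $d_{sz}=D_s\theta_z$, which does not depend on $r$. By (\ref{E:hom}), (\ref{E:Qr}), and (\ref{E:flatt}), it has $\cQ_t=1/J$ and $\cQ_r=C_J(r,t)/J$. This proves Part~\ref{P:orders}. Part~\ref{P:growth} is Lemma~\ref{L:const}. \qed

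\begin{thebibliography}{99}

\bibitem[Alon et al.(2005)]{APPRS}
Alon, N., Pach, J., Pinchasi, R., Radoi\v{c}i\'c, R. and Sharir, M. (2005), `Crossing patterns of semi-algebraic sets', \textit{Journal of Combinatorial Theory, Series A} \textbf{111}, 310--326.

\bibitem[Bretagnolle et al.(1966)]{BDK}
Bretagnolle, J., Dacunha-Castelle, D. and Krivine, J.-L. (1966), `Lois stables et espaces $L^p$', \textit{Annales de l'Institut Henri Poincar\'e B} \textbf{2}, 231--259.

\bibitem[Buchbinder et al.(2013)]{BNS}
Buchbinder, N., Naor, J. and Schwartz, R. (2013), `Simplex partitioning via exponential clocks and the multiway cut problem', \textit{Proceedings of the 45th ACM Symposium on Theory of Computing}, 535--544.

\bibitem[Cohn and Zubizarreta(2022)]{CZ}
Cohn, E. R. and Zubizarreta, J. R. (2022), `Profile matching for the generalization and personalization of causal inferences', \textit{Epidemiology} \textbf{33}, 678--688.

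\bibitem[de Haan and Resnick(1977)]{dHR}
de Haan, L. and Resnick, S. I. (1977), `Limit theory for multivariate sample extremes', \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} \textbf{40}, 317--337.

\bibitem[Guha and Li(2024)]{GL}
Guha, S. and Li, Y. (2024), `Causal meta-analysis by integrating multiple observational studies with multivariate outcomes', \textit{Biometrics} \textbf{80}. arXiv:2306.16715.

\bibitem[Guha et al.(2025)]{WMAP}
Guha, S., Xu, M., Reed, C., Priyam, K. and Li, Y. (2025), `WMAP: An R package for causal meta-analysis by integrating multiple observational studies', arXiv:2501.01041.

\bibitem[Lapidoth and Pfister(2019)]{LP}
Lapidoth, A. and Pfister, C. (2019), `Two measures of dependence', \textit{Entropy} \textbf{21}, 778.

\bibitem[Lehec(2009)]{Lehec}
Lehec, J. (2009), `On the Yao--Yao partition theorem', \textit{Archiv der Mathematik} \textbf{92}, 366--376. arXiv:1011.2123.

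\bibitem[Li and Li(2019)]{LL}
Li, F. and Li, F. (2019), `Propensity score weighting for causal inference with multiple treatments', \textit{Annals of Applied Statistics} \textbf{13}, 2389--2415.

\bibitem[Li et al.(2018)]{LMZ}
Li, F., Morgan, K. L. and Zaslavsky, A. M. (2018), `Balancing covariates via propensity score weighting', \textit{Journal of the American Statistical Association} \textbf{113}, 390--400.

\bibitem[Li and Greene(2013)]{LG}
Li, L. and Greene, T. (2013), `A weighting analogue to pair matching in propensity score analysis', \textit{International Journal of Biostatistics} \textbf{9}, 215--234.

\bibitem[Martino et al.(2017)]{MEL}
Martino, L., Elvira, V. and Louzada, F. (2017), `Effective sample size for importance sampling based on discrepancy measures', \textit{Signal Processing} \textbf{131}, 386--401.

\bibitem[Pr\'ekopa(1973)]{Prekopa}
Pr\'ekopa, A. (1973), `On logarithmic concave measures and functions', \textit{Acta Scientiarum Mathematicarum (Szeged)} \textbf{34}, 335--343.

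\bibitem[Schmitt et al.(2026)]{SGB}
Schmitt, L., Girardi, F. and Burri, L. (2026), `Tumula information and doubly minimized Petz R\'enyi lautum information', arXiv:2603.17005.

\bibitem[Ury(1975)]{Ury}
Ury, H. K. (1975), `Efficiency of case-control studies with multiple controls per case: continuous or dichotomous data', \textit{Biometrics} \textbf{31}, 643--649.

\bibitem[Wang and Zubizarreta(2019)]{WZ}
Wang, Y. and Zubizarreta, J. R. (2019), `Large sample properties of matching for balance', arXiv:1905.11386.

\bibitem[Yao and Yao(1985)]{YY}
Yao, A. C. and Yao, F. F. (1985), `A general approach to $d$-dimensional geometric queries', \textit{Proceedings of the 17th ACM Symposium on Theory of Computing}, 163--168.

\bibitem[Yoshida et al.(2017)]{Yoshida}
Yoshida, K., Hern\'andez-D\'iaz, S., Solomon, D. H., Jackson, J. W., Gagne, J. J., Glynn, R. J. and Franklin, J. M. (2017), `Matching weights to simultaneously compare three treatment groups: comparison to three-way matching', \textit{Epidemiology} \textbf{28}, 387--395.

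\bibitem[Zubizarreta et al.(2014)]{ZPR}
Zubizarreta, J. R., Paredes, R. D. and Rosenbaum, P. R. (2014), `Matching for balance, pairing for heterogeneity in an observational study of the effectiveness of for-profit and not-for-profit high schools in Chile', \textit{Annals of Applied Statistics} \textbf{8}, 204--231.

\end{thebibliography}

\end{document}
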